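\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eloc}{\mathcal E_{\mathrm{loc}}}
\newcommand{\Dcoh}{\Delta_{\mathrm{coh}}}
\newcommand{\Aact}{\mathcal A}
\newcommand{\Res}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\YY}{\mathcal Y}
\newcommand{\lie}{\mathfrak g}
\newcommand{\mubar}{\overline\mu}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
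\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Fl}{Fl}

\title{Optimal Couplings and the Sharp Cost of Coherence\\
in Conditional Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least expected Dirichlet energy of a random map whose values
have prescribed smooth conditional laws, indexed by $k\geq2$ parameters.
For $k=2$, Wang, Zhang, and Zhou proved that this energy exceeds the
direction-wise kinetic minima by an amount of order $r^4$ on small squares
with nonzero curvature. They asked for the leading coefficient, for a
construction attaining it, and about the regularity of minimizers.
We prove that on small domains the minimizer among all Sobolev laws is
unique and is generated by a smooth family of diffeomorphisms. The same
holds on a fixed domain for small perturbations of a flat family.
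The excess has an expansion to all orders in $r$, and we identify its
first term in every dimension, also at zeros of the curvature of finite
order. In the plane the coefficient is a torsional rigidity. On squares
the excess is $0.28115\ldots\kappa^2r^4+O(r^6)$, where $\kappa$ is the
$L^2$ norm of the curvature, and an explicit coupling is optimal to this
accuracy. The proof solves a Neumann problem in the group of
measure-preserving diffeomorphisms and uses its pressure as a dual
certificate. An exactly solvable example on a disc shows that uniqueness
and regularity can both fail without smallness.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A family of probability measures with several parameters has many
realizations by a single population of particles. We ask which
realization has the least Dirichlet energy, and what that energy is.
For one parameter the answer is classical. The least kinetic energy
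compatible with the continuity equation is given by the Wasserstein speed
\cite{BB,AGS}, and a law on particle paths attains it \cite{Lisini}.
Brenier asked whether this superposition principle survives for several
parameters \cite{Brenier2003}. Lavenant showed that it does not
\cite{Lavenant2019}, and studied the least particle energy as a transport
problem with infinitely many marginals \cite{Lavenant2024}.

Wang, Zhang, and Zhou \cite{WZZ} quantified the failure for measures
$\mu_y$, $y\in U$, obtained by conditioning a smooth density on the level
sets of a map. Let $v_1,\dots,v_k$ be the optimal-transport (OT) velocities
in the coordinate directions, and let $\Eloc$ be their total kinetic
energy. The coherence gap is
\[
 \begin{aligned}
 \Dcoh(U)=\inf_Q\quad&\frac12\,\E_Q\int_U\sum_{i=1}^k
       |\partial_i\sigma|_g^2\dif y-\Eloc,\\
 \text{subject to}\quad&\operatorname{Law}_Q(\sigma(y))=\mu_y
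       \quad\text{for a.e. }y\in U,
 \end{aligned}
\]
where $Q$ is a law on Sobolev maps. For $k=2$ they proved that the gap
vanishes exactly when the curvature $\Omega=[v_1,v_2]$ does. Write
$\kappa(y)=\|\Omega\|_{L^2(\mu_y)}$. On the square $U_r$ of half-side $r$
about a point with $\kappa(y_0)>0$, their estimates give
\begin{equation}
 c\,\kappa(y_0)^2r^4\leq\Dcoh(U_r)\leq\tfrac23\kappa(y_0)^2r^4+O(r^5),
 \label{eq:known}
\end{equation}
with $c>0$ depending on the data. They left open the optimal coefficient,
a construction attaining it, and the regularity of minimizing laws when
$\Omega\neq0$.

We answer these questions on small domains by constructing the exact
minimizer. For any $k\geq2$ and any small smooth perturbation of a flat
family, the optimal law is unique, quadratically stable, and generated by
a smooth family of diffeomorphisms (Theorem~\ref{thm:near-flat}).
The same construction applies to an arbitrary family on $y_0+rD$, for $r$
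below a threshold that does not degenerate as the curvature tends to
zero. There $r^{-k-2}\Dcoh$ is a smooth function of $r$, and we find the
leading term whenever the curvature vanishes to at most finite order
(Theorem~\ref{thm:small}). For simply connected planar shapes,
\[
 \Dcoh(U_r)=\frac12\int_{U_r}\tau_r\,\kappa^2\dif y+O(r^6),
 \qquad -\Delta\tau_r=1,\quad \tau_r|_{\partial U_r}=0,
\]
and a twist along the curvature followed by radial transport is optimal
up to $O(r^6)$ (Theorem~\ref{thm:planar}). Both constants in
\eqref{eq:known} are thereby replaced by $0.28115\ldots$
(Corollary~\ref{cor:shapes}). Some smallness is necessary: for an explicit
family over the unit disc there is a continuum of optimal laws, and none
is generated by a continuous family of homeomorphisms
(Proposition~\ref{prop:sphere}).

Several ingredients come from earlier work. The expression of the excess
as a squared velocity residual is from \cite{WZZ}, and radial transport
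is used in \cite{Lavenant2024,WZZ}. Minimizing the residual over
diffeomorphisms amounts to choosing a Coulomb gauge, as in Uhlenbeck's
theorem for compact structure groups \cite{Uhlenbeck}. Our group consists
of measure-preserving diffeomorphisms, and we avoid a loss of derivatives
by the Lagrangian method of Ebin and Marsden \cite{EM}, from whom we also
take the use of equivariance to gain regularity. Comparing a smooth
solution with all generalized ones through its pressure is Brenier's
argument for short-time Euler flows \cite{Brenier1989}. Here no boundary
values are prescribed, so the linearized equation has an
infinite-dimensional kernel and cokernel, and the Poincar\'e inequality
for fixed endpoints is unavailable. We remove the cokernel by the
relabelling symmetry, and prove a Poincar\'e inequality relative to the
whole family of particle surfaces.

Deterministic solutions of infinite-marginal problems were obtained by
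Pass for a cost without derivatives \cite{Pass}. The quadratic problem
behind our planar coefficient is Saint-Venant's torsion problem
\cite{PS}; it plays the same role for the magnetic Neumann Laplacian in a
weak field \cite{FH}.
Section~\ref{sec:main} contains the statements,
Section~\ref{sec:examples} the examples, and Section~\ref{sec:proofs} the
proofs. We write $\Fl_V^t$ for the flow of $V$, $\diver_\mu$ for
divergence with respect to a smooth measure $\mu$, and $F_y=F(y,\cdot)$.

\section{Main Results}
\label{sec:main}
We recall the setting of \cite{WZZ}, with $k\geq2$ parameters in place
of two. We then describe the optimal law, and finally its energy.

\subsection{Conditional measures and transport energies}

\begin{assumption}[Coarea chamber]
\label{ass:geometry}
$(\X,g)$ is a smooth Riemannian manifold without boundary, carrying a
smooth positive probability density $\varrho$. The map $H:\X\to\R^k$ is
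smooth. Over an open set $U^+\subset\R^k$ it is a proper surjective
submersion whose fibres $M_y=H^{-1}(y)$ are connected and of positive
dimension.
\end{assumption}

The conditional law $\mu_y$ is the probability on $M_y$ proportional to
$\varrho\det(\dd H\,\dd H^*)^{-1/2}\dif\mathrm{vol}_{M_y}$.
Put $\mubar=\mu_y\dif y$. Let $n_i$ be the field normal to the fibres
with $\dd H(n_i)=e_i$. The local OT velocities are
\begin{equation}
 v_i=n_i+\nabla_{M_y}u_i,\qquad
 \diver_{\mu_y}\nabla_{M_y}u_i=-\diver_{\mubar}n_i,\qquad
 \int_{M_y}u_i\dif\mu_y=0.
 \label{eq:velocities}
\end{equation}
The right-hand side of the Poisson equation has zero fibre mean, as one
sees by testing with functions of $H$. Elliptic theory on the compact
fibres therefore gives a unique $u_i$, smooth in all variables and in any
parameters of the data. The fields $v_i$ preserve $\mubar$. Their brackets
\[
 \Omega_{ij}=[v_i,v_j]
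\]
are tangent to the fibres and preserve each $\mu_y$. The family is
\emph{flat} over a set if all $\Omega_{ij}$ vanish over it.

\begin{assumption}[Parameter domain]
\label{ass:domain}
The domain is a bounded connected Lipschitz open set $D\subset\R^k$. For
some $q>k$, the orthogonal projection of $L^2(D;\R^k)$ onto
$\nabla H^1(D)$ is bounded on $L^q(D;\R^k)$.
\end{assumption}

The projection is bounded for all $1<q<\infty$ on bounded convex domains
\cite[Theorem~1.3]{GS}. On bounded Lipschitz domains with connected
boundary it is bounded for $2\leq q<3+\varepsilon(D)$ \cite{FMM,Mitrea}.
Thus Assumption~\ref{ass:domain} covers convex domains in every
dimension, and all such Lipschitz domains for $k=2,3$. In particular it
covers every parameter domain allowed in \cite{WZZ}.

Let $U\Subset U^+$ be a Lipschitz domain, and embed a neighbourhood of
$H^{-1}(\overline U)$ in a Euclidean space. A \emph{section} is an $H^1$
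map $\sigma$ on $U$ with $\sigma(y)\in M_y$ almost everywhere. We use
jointly measurable representatives of $(\sigma,y)\mapsto\sigma(y)$.

\begin{definition}[Admissible and regular couplings]
A Borel probability $Q$ on sections is \emph{admissible} if $\sigma(y)$
has law $\mu_y$ for almost every $y$ and its action is finite, where
\[
 \Aact(Q)=\frac12\E_Q\int_U\sum_i|\partial_i\sigma|_g^2\dif y,\qquad
 \Eloc=\frac12\int_U\sum_i\|v_i\|_{L^2(\mu_y)}^2\dif y.
\]
Set $\Dcoh(U)=\inf_Q\Aact(Q)-\Eloc$. An admissible law is \emph{regular}
if it is the law of $F(\cdot,z)$ with $z\sim\mu_{y_*}$, where $y_*\in U$,
the map $F$ is continuous on $\overline U\times M_{y_*}$ and smooth on
$U\times M_{y_*}$, each $F_y$ is a smooth diffeomorphism onto $M_y$, and
$F_{y_*}=\id$.
\end{definition}

Under a regular law, the position of a particle at one parameter value
determines its position at all the others.

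\subsection{Optimal couplings near a flat family}

Let $W_{H^1}$ be the quadratic Wasserstein distance between laws of
sections, built on the $H^1$ norm.

\begin{theorem}[Uniqueness, regularity, and stability]
\label{thm:near-flat}
Let $(g^\lambda,\varrho^\lambda)$ depend smoothly on $\lambda$ near
$0\in\R^d$ and satisfy Assumption~\ref{ass:geometry} with a fixed $H$.
Let $U\Subset U^+$ be star-shaped and satisfy
Assumption~\ref{ass:domain}. Suppose that the family with $\lambda=0$ is
flat over $U$. Then there are $\varepsilon,\gamma>0$ such that for
$|\lambda|<\varepsilon$ there is exactly one optimal law $Q^\lambda$.
This law is regular, and every admissible $Q$ satisfies
\begin{equation}
 \Aact(Q)-\Aact(Q^\lambda)\geq\gamma\,W_{H^1}(Q,Q^\lambda)^2.
 \label{eq:stability}
\end{equation}
The gap $\Dcoh(U)$ is a smooth function of $\lambda$ for
$|\lambda|<\varepsilon$.
\end{theorem}

\subsection{Curvature and the gap on small domains}

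Fix a shape $D$ with $0\in D$, and put $U_r=y_0+rD$. Let $\mathcal L$ be
the Hilbert space of vector fields on $M_{y_0}$ that are square
integrable for $g$ and $\mu_{y_0}$. Suppose that, in a local
trivialization equal to the identity on $M_{y_0}$,
\begin{equation}
 \Omega_{ij}(y_0+\xi,\cdot)=\omega_{ij}(\xi)+O(|\xi|^{m+1}),
 \label{eq:jet}
\end{equation}
where the $\omega_{ij}$ are homogeneous polynomials of degree $m\geq0$
with values in $\mathcal L$. They do not depend on the trivialization.
One may always take $m=0$ and $\omega_{ij}=\Omega_{ij}|_{M_{y_0}}$. Define
\begin{equation}
 A^0_j(\xi)=\frac1{m+2}\sum_i\xi_i\,\omega_{ij}(\xi),\qquad
 \mathcal T_D(\omega)=\min_{X\in H^1(D;\mathcal L)}
   \int_D\sum_j\|\partial_jX-A^0_j\|_{\mathcal L}^2\dif\xi.
 \label{eq:rigidity}
\end{equation}
Computing $\mathcal T_D(\omega)$ requires only finitely many scalar
Neumann problems on $D$.

\begin{theorem}[The optimal law and its energy on small domains]
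\label{thm:small}
Under Assumptions~\ref{ass:geometry} and~\ref{ass:domain}, let
$K\subset U^+$ be compact. There is $r_0>0$ such that the following hold
for every $y_0\in K$.
\begin{enumerate}
\item For $0<r<r_0$, the optimal law on $U_r$ is unique and regular.
\item The function $r^{-k-2}\Dcoh(U_r)$ extends smoothly to $(-r_0,r_0)$.
If $D=-D$, the extension can be taken even.
\item If \eqref{eq:jet} holds, then
\begin{equation}
 \Dcoh(U_r)=\tfrac12\mathcal T_D(\omega)\,r^{k+2+2m}+O(r^{k+3+2m}),
 \label{eq:leading}
\end{equation}
and $\mathcal T_D(\omega)>0$ unless $\omega=0$.
\end{enumerate}
\end{theorem}

Now let $k=2$ and let $D$ be simply connected. Write $\Omega=\Omega_{12}$,
$\Omega_0=\Omega|_{M_{y_0}}$, and $\kappa(y)=\|\Omega\|_{L^2(\mu_y)}$.
The torsion function $\tau\in H^1_0(D)$ and the warping function
$\chi\in H^1(D)$ are given by
\begin{equation}
 -\Delta\tau=1,\qquad
 \nabla\chi=\tfrac12(-\xi_2,\xi_1)-(\partial_2\tau,-\partial_1\tau),
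 \qquad\chi(0)=0.
 \label{eq:torsion}
\end{equation}
The field prescribed for $\nabla\chi$ is curl-free, so $\chi$ exists.
The torsion function of $U_r$ is $\tau_r(y_0+r\xi)=r^2\tau(\xi)$.
Let $\widehat Q_r$ be the law of the section
\begin{equation}
 y_0+r\xi\longmapsto
 \Fl^{\,r}_{\xi_1v_1+\xi_2v_2}\circ\Fl_{\Omega_0}^{\,r^2\chi(\xi)}(z),
 \qquad z\sim\mu_{y_0}.
 \label{eq:twist}
\end{equation}

\begin{theorem}[The torsion formula and an explicit coupling]
\label{thm:planar}
Under Assumption~\ref{ass:geometry} with $k=2$, let $D\ni0$ be a bounded
simply connected Lipschitz domain and let $y_0\in U^+$. For small $r$ the
law $\widehat Q_r$ is admissible on $U_r$, and
\[
 \Dcoh(U_r)=\frac12\int_{U_r}\tau_r\,\kappa^2\dif y+O(r^6),\qquad
 \Aact(\widehat Q_r)-\Eloc=\Dcoh(U_r)+O(r^6).
\]
\end{theorem}

The coefficient of $r^4$ is thus $\frac12\kappa(y_0)^2\int_D\tau$. The
conditional family enters it only through $\kappa(y_0)$, and the shape
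only through its torsional rigidity.

\section{Examples}
\label{sec:examples}
We evaluate the coefficient for the standard shapes. We then give a
family for which the conclusions of Theorem~\ref{thm:near-flat} fail.

\subsection{Squares, cubes, and ellipsoids}

Put $\kappa_{ij}=\|\Omega_{ij}\|_{L^2(\mu_{y_0})}$ and
\[
 c_\square=\frac23-\frac{128}{\pi^5}
   \sum_{n=1,3,5,\dots}\frac{\tanh(n\pi/2)}{n^5}=0.281154\ldots
\]

\begin{corollary}[Explicit coefficients]
\label{cor:shapes}
Under Assumption~\ref{ass:geometry}, for $D=(-1,1)^k$,
\[
 \Dcoh(U_r)=2^{k-2}c_\square\sum_{i<j}\kappa_{ij}^2\;r^{k+2}+O(r^{k+4}).
\]
For the ellipsoid $D=\{\sum_i\xi_i^2/l_i^2<1\}$,
\[
 \Dcoh(U_r)=\frac{|D|}{2(k+2)}\sum_{i<j}
   \frac{l_i^2l_j^2}{l_i^2+l_j^2}\,\kappa_{ij}^2\;r^{k+2}+O(r^{k+4}).
\]
\end{corollary}

On planar squares the ordered coupling of \cite{WZZ} has coefficient
$2/3$. Radial transport corresponds to $X=0$ in \eqref{eq:rigidity} and
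has coefficient $\frac18\int_D|\xi|^2=1/3$. This accounts for the factor
of two seen in their computations, and shows that radial transport is
still about $18.6\%$ above the optimum. For their torus family
$1+ay_1\cos x_1+by_2\cos(x_1+x_2)$, they found $\kappa(0)^2=3a^2b^2/20$.
Its gap is therefore $0.042173\ldots a^2b^2r^4+O(r^6)$.

\subsection{A family with no regular optimal law}

Let $(\rho,\theta)$ be polar coordinates on $\R^2$. Define $\alpha$,
$\beta$, and a potential $V$ by
\begin{equation}
 \alpha=\frac{\rho}{1+\rho^2},\qquad
 1-2\beta=(1-8\alpha^2)\frac{2\alpha}{\sin2\alpha},\qquad
 V=(\alpha')^2+\frac{\beta^2+(1-2\beta)\sin^2\alpha}{\rho^2}.
 \label{eq:profile}
\end{equation}
Since $\beta$ is a smooth function of $\rho^2$ vanishing at $0$, the
one-form $A=\beta\dif\theta$ and the function $V$ are smooth on $\R^2$.
Take $\X=\R^2\times S^5$ with $S^5\subset\mathbb C^3$, and set
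\[
 H(y,x)=y,\qquad g=|\dd y|^2+|\dd x-\ii xA|^2.
\]
Let $\varrho$ be a smooth positive probability density depending only
on $y$. These data also satisfy the hypotheses of \cite{WZZ}.

\begin{proposition}[Failure of uniqueness and regularity]
\label{prop:sphere}
On the unit disc $U$, this family has $\Dcoh(U)=\frac12\int_UV\dif y$
and a continuum of optimal laws. No optimal law is the law of
$y\mapsto(y,F(y,z))$, with $z$ uniform, for a continuous
$F:U\times S^5\to S^5$ such that $F_{y_*}=\id$ for some $y_*\in U$.
In particular, no optimal law is regular.
\end{proposition}

By Theorem~\ref{thm:small}, the same family has a unique and regular
optimal law on every sufficiently small disc in $U$.

\section{Proofs}
\label{sec:proofs}
We first move the problem to one fibre with one measure. After three
linear lemmas, we solve the Euler--Lagrange system among diffeomorphisms
and show that its solution is optimal among all laws. The expansions then
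follow from Taylor's formula.

\subsection{Reduction to a fixed fibre}

Let $M\subset\R^N$ be a compact connected submanifold without boundary,
and let $\mu$ be a probability on $M$ with smooth positive density. Given
metrics $g_y$ and fields $a_i(y,\cdot)$ on $M$, define for $f\in H^1(D;M)$
\begin{equation}
 R_i=\partial_if-a_i(y,f),\qquad
 \Res(f)=\frac12\int_D\sum_i|R_i|_{g_y}^2\dif y.
 \label{eq:model}
\end{equation}
The first part of the next lemma is the residual identity of \cite{WZZ}.
We include a proof for general $k$.

\begin{lemma}[Residual identity and radial coordinates]
\label{lem:reduction}
Let $\Phi_y:M\to M_y$ be a smooth trivialization near $\overline U$ with
$(\Phi_y)_\#\mu=\mu_y$. In these coordinates, let $g_y$ be the fibre
metric and write $v_i=e_i+w_i$. Then $\diver_\mu w_i=0$. With $D=U$,
$a_i=w_i$, and $\sigma=\Phi(\cdot,f)$, every admissible law satisfies
\begin{equation}
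 \Aact(Q)-\Eloc=\E_Q\Res(f).
 \label{eq:residual}
\end{equation}
If $U$ is star-shaped about $y_*$, then
$\Phi_{y_*+\xi}=\Fl^1_{\sum_i\xi_iv_i}|_{M_{y_*}}$ is such a
trivialization, with $\mu=\mu_{y_*}$. For this choice,
\begin{equation}
 w_j(y_*+\xi)=\int_0^1t\sum_i\xi_i\,\Omega_{ij}(y_*+t\xi)\dif t.
 \label{eq:radial}
\end{equation}
\end{lemma}

\begin{proof}
In the given coordinates $\mubar=\mu\otimes\dd y$. Since $v_i$ preserves
this measure, $\diver_\mu w_i=0$. We have $\partial_i\sigma=v_i+R_i$ with
$R_i$ tangent to the fibre, so \eqref{eq:velocities} and the chain rule
give
\[
 g(v_i,R_i)=\dd_xu_i(R_i)
 =\partial_i[u_i(y,f)]-\bigl(\partial_{y_i}u_i+\dd_xu_i(w_i)\bigr)(y,f).
\]
Multiply by $\varphi\in C_c^\infty(U)$, integrate the first term by parts,
and average over $Q$. The result is zero, because $u_i$,
$\partial_{y_i}u_i$, and $\dd_xu_i(w_i)$ all have zero $\mu$-mean.
Letting $\varphi\uparrow1$ removes the cross term from $|v_i+R_i|^2$ and
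proves \eqref{eq:residual}.

The flow of $\sum_i\xi_iv_i$ exists by properness, covers a translation,
and preserves $\mubar$. It therefore carries $\mu_{y_*}$ to
$\mu_{y_*+\xi}$. By construction $\sum_i\xi_iw_i(y_*+\xi)=0$. Contracting
\begin{equation}
 \Omega_{ij}=\partial_iw_j-\partial_jw_i+[w_i,w_j]
 \label{eq:structure}
\end{equation}
with $\xi_i$ gives $\sum_i\xi_i\Omega_{ij}=w_j+\sum_i\xi_i\partial_iw_j$.
Integration along the ray yields \eqref{eq:radial}.
\end{proof}

All three theorems rest on the following statement. Fix an integer
$s>\frac12\dim M+2$ and put $\HH=H^s(M;\R^N)$, so that $\HH\subset C^2$.

\begin{proposition}[The fixed-fibre problem]
\label{prop:model}
Let $D$ satisfy Assumption~\ref{ass:domain} and let $y_*\in D$. Let
$g_y^\lambda$ and $a_i^\lambda(y,\cdot)$ be smooth in all variables, for
$\lambda$ near $0\in\R^d$ and $y$ near $\overline D$. Assume that
$\diver_\mu a_i^\lambda=0$ and that $a_i^0=0$ over $\overline D$.
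Then there is a smooth map $\lambda\mapsto F^\lambda\in W^{1,q}(D;\HH)$,
defined near $0$, with $F^0_y=F^\lambda_{y_*}=\id$ and the following
properties.
\begin{enumerate}
\item Each $F_y^\lambda$ is a smooth $\mu$-preserving diffeomorphism
of $M$, and $F^\lambda$ is smooth on $D\times M$.
\item Let $Q^\lambda$ be the law of $F^\lambda(\cdot,z)$, $z\sim\mu$.
There is $\gamma>0$, independent of $\lambda$, such that every law $Q$ on
$H^1(D;M)$ with marginal $\mu$ for almost every $y$ satisfies
\[
 \E_Q\Res-\E_{Q^\lambda}\Res\geq\gamma\,W_{H^1}(Q,Q^\lambda)^2.
\]
\end{enumerate}
\end{proposition}

\subsection{Projections and Neumann problems}

We work under the hypotheses of Proposition~\ref{prop:model} and usually
omit $\lambda$. Let $\Pi(x)$ be the Euclidean projection onto $T_xM$.
Extend $g_y$ to a scalar product $G(y,x)$ on $\R^N$ by keeping the
Euclidean normal space orthogonal to $T_xM$, with its Euclidean norm.
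Using the tubular retraction and a cutoff, extend $G$ and $a_i$ smoothly
to $x\in\R^N$. We arrange that $G$ is uniformly positive, that both are
constant for large $|x|$, and that $a^0=0$ over $\overline D$.

Let $\GG\subset\HH$ be the set of $\mu$-preserving $H^s$ diffeomorphisms
of $M$. Let $\lie$ and $\lie^0$ be the spaces of $\mu$-divergence-free
tangent fields of class $H^s$ and $L^2$. We use three facts from
\cite[Sections~2 and~4]{EM}. Left composition with a smooth map is smooth
on $H^s$. Right composition with an element of $\GG$ is an isomorphism
of $H^j$ for $0\leq j\leq s$. Finally, $\GG$ is a smooth submanifold
of $\HH$, with $T_F\GG=\{V\circ F:V\in\lie\}$. The last fact is the
regular value theorem for the Jacobian, and requires no orientation.

\begin{lemma}[Smoothness of the projection]
\label{lem:projection}
For $F\in\GG$ near $\id$ and $W\in\HH$, there is a unique decomposition
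\[
 \Pi(F)W=PW+(\nabla^{g_y}p)\circ F,\qquad
 PW\in T_F\GG,\quad p\in H^{s+1}(M),\quad\int p\dif\mu=0.
\]
The operator $P=P^\lambda_{y,F}$ on $\HH$ depends smoothly on
$(\lambda,y,F)$ in operator norm, and $\|p\|_{C^2}\leq C\|W\|_\HH$.
\end{lemma}

\begin{proof}
For a fixed metric and its volume this is due to Ebin and Marsden
\cite{EM}; we check the version needed here.
For a differential operator $B$ of order $l$ with smooth coefficients,
put $B_Fh=(B(h\circ F^{-1}))\circ F$. If $B$ is a vector field $Z$, then
$Z_F$ is differentiation along $(\dd F)^{-1}Z(F)$. This field depends
smoothly on $F$ in $H^{s-1}$, and $H^{s-1}$ multiplies $H^j$ for
$0\leq j\leq s-1$. Taking sums and products, we see that
$B_F:H^j\to H^{j-l}$, $l\leq j\leq s$, is smooth in $F$ and in any
parameters of $B$.

Let $L=\diver_\mu\nabla^{g_y}$. As $M$ is connected,
$Th=Lh+\int h\dif\mu$ is an isomorphism $H^j\to H^{j-2}$ for $j\geq2$.
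Its conjugate $T_F=L_F+\int\cdot\dif\mu$ is a smooth family of
isomorphisms $H^s\to H^{s-2}$, so $T_F^{-1}$ is smooth too. Put
$b=\diver_\mu((\Pi(F)W)\circ F^{-1})\in H^{s-1}$. The decomposition holds
exactly for $p=T^{-1}b$. The operators $W\mapsto b\circ F\in H^{s-1}$ and
$W\mapsto p\circ F=T_F^{-1}(b\circ F)\in H^s$ are smooth in
$(\lambda,y,F)$. This also gives the $C^2$ bound, since $F^{-1}$ is
bounded in $C^2$.

Each ambient component of $\nabla^{g_y}p$ has the form $Zp$ for a smooth
vector field $Z$. From $LZp=Zb+[L,Z]p$ we obtain
\[
 (Zp)\circ F=T_F^{-1}\Bigl(Z_F(b\circ F)+[L,Z]_F(p\circ F)
       +\int Z_F(p\circ F)\dif\mu\Bigr).
\]
The commutator has order two. Hence the expression in parentheses is
smooth with values in $H^{s-2}$, and $(Zp)\circ F$ is smooth with values
in $H^s$.
\end{proof}

For $u=(u_1,\dots,u_k)$ and $b$ on $D$, with values in a separable
Hilbert space, we write $\Div u=b$ if
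\[
 \int_D\Bigl(\sum_iu_i\,\partial_i\varphi+b\,\varphi\Bigr)\dif y=0
 \qquad\text{for all }\varphi\in C^\infty(\overline D).
\]
This notation includes the vanishing of the normal component of $u$ on
$\partial D$. If $u\in L^q$, $b\in L^{q/2}$, and $B$ is an
operator-valued $W^{1,q}$ function, then density of smooth test functions
gives the product rule
\begin{equation}
 \Div(Bu)=B\Div u+\sum_i(\partial_iB)u_i.
 \label{eq:product}
\end{equation}
Let $\bar b$ denote the mean of $b$ over $D$, and let $\nabla$ without a
superscript denote the gradient in $y$. Since $q>k$, functions in
$W^{1,q}$ are continuous on $\overline D$, and we may set
\[
 \YY=\{X\in W^{1,q}(D;\lie):X(y_*)=0\}.
\]

\begin{lemma}[Neumann estimate]
\label{lem:neumann}
Let $2\leq q_1\leq q$ and $1<q_0<\infty$, with $1/q_0\leq1/q_1+1/k$.
For $u\in L^{q_1}(D;\lie^k)$ and $b\in L^{q_0}(D;\lie)$, the equation
$\Div(\nabla Y-u)=b-\bar b$ has a solution $Y\in H^1(D;\lie)$, unique up
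to a constant, and
$\|\nabla Y\|_{q_1}\leq C(\|u\|_{q_1}+\|b\|_{q_0})$.
In particular, the solution defines a bounded operator
$\NN:L^q(D;\lie^k)\times L^{q/2}(D;\lie)\to\YY$.
\end{lemma}

\begin{proof}
For scalar data, Bogovskii's bounded linear operator gives
$u'\in W_0^{1,q_0}\subset L^{q_1}$ with $\Div u'=b-\bar b$
\cite[Section~III.3]{Galdi}. Then $\nabla Y$ is the projection of $u+u'$
onto gradients. This projection is bounded on $L^{q_1}$ by
Assumption~\ref{ass:domain} and interpolation. By the
Marcinkiewicz--Zygmund theorem, bounded linear operators between Lebesgue
spaces with finite exponents extend boundedly to Hilbert-valued functions
\cite[Section~5.5]{Grafakos}. The last assertion uses $2/q<1/q+1/k$.
\end{proof}

Choose smooth fields $E_1,\dots,E_n\in\lie$ that span every tangent space.
If $\dim M\geq2$, one can use compactly supported fields
$(\partial_j\varphi)\partial_i-(\partial_i\varphi)\partial_j$ in charts
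where $\mu$ is Lebesgue measure. On a circle, one can use a field of
constant nonzero flux. For $t\in\R^n$, define the $\mu$-preserving
diffeomorphism
\[
 \Theta_t=\Fl_{E_1}^{t_1}\circ\dots\circ\Fl_{E_n}^{t_n}.
\]
At $\lambda=0$ put $B_i(y)=P^0_{y,\id}\,G^{-1}\partial_{y_i}G$. These are
uniformly bounded operators on $\lie$. Write
$B\cdot\nabla=\sum_iB_i\partial_i$.

\begin{lemma}[The linearized problem]
\label{lem:linear}
For each $b\in L^q(D;\lie)$ there is exactly one pair
$(Z,c)\in\YY\times\lie$ such that
\begin{equation}
 \Div\nabla Z+B\cdot\nabla Z=b+c.
 \label{eq:linear}
\end{equation}
\end{lemma}

\begin{proof}
We solve the equation weakly, and then gain regularity in $x$ and in $y$.
Let $\langle V,W\rangle_y=\int g_y(V,W)\dif\mu$. The operator
$P^0_{y,\id}$ acts on tangent fields as the orthogonal projection onto
$\lie^0$ for this product. Hence $B_i$ extends to $\lie^0$, and
$\langle B_iV,W\rangle_y=\partial_{y_i}\langle V,W\rangle_y$ there.
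Apply the product rule to the invertible operator on $\lie^0$ that
represents $\langle\cdot,\cdot\rangle_y$ in terms of
$\langle\cdot,\cdot\rangle_{y_*}$. It shows that \eqref{eq:linear} is
equivalent to
\begin{equation}
 \int_D\sum_i\langle\partial_iZ,\partial_i\varphi\rangle_y\dif y
 =-\int_D\langle b+c,\varphi\rangle_y\dif y
 \qquad(\varphi\in H^1(D;\lie^0)).
 \label{eq:weak}
\end{equation}
Constant test functions determine $c\in\lie^0$. The Lax--Milgram theorem
then gives a unique $Z\in H^1(D;\lie^0)$ with $\bar Z=0$. The solution
operator on $L^2(D;\lie^0)$ depends smoothly on the metric in the uniform
norm, because both coercive forms depend linearly on it.

Pullback by $\Theta_t$ preserves $\lie^0$. Therefore
$(\Theta_t^*Z,\Theta_t^*c)$ solves \eqref{eq:weak} for the data
$(\Theta_t^*g_y,\Theta_t^*b)$. The metric is smooth in $t$, and
$t\mapsto\Theta_t^*b$ is $C^s$ with values in $L^2(D;\lie^0)$. Hence
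$t\mapsto(\Theta_t^*Z,\Theta_t^*c)$ is $C^s$ with values in
$H^1(D;\lie^0)\times\lie^0$. Its derivatives at $0$ are the ordered
iterated Lie derivatives along the $E_j$, of order at most $s$. Near each
point some of the $E_j$ form a frame, so these derivatives control the
$H^s$ norm. Thus $Z\in H^1(D;\lie)$ and $c\in\lie$.

If $\nabla Z\in L^{q_0}(D;\lie^k)$ with $2\leq q_0<q$, then
$\Div\nabla Z\in L^{q_0}$. Lemma~\ref{lem:neumann} gives
$\nabla Z\in L^{q_1}$ for $1/q_1=\max(1/q,1/q_0-1/k)$. Finitely many
repetitions reach $q$. Finally, subtract $Z(y_*)$.
\end{proof}

\subsection{Construction and optimality of the coupling}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Constants below are independent of small $\lambda$ and of the label $z$.

\textit{Step 1: the Euler--Lagrange system.}
With the extended coefficients, \eqref{eq:model} defines $\Res$ on
$\R^N$-valued maps. Its first variation is
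\[
 \Res'(f)h=\int_D\sum_i\Bigl[G(R_i,\partial_ih-\dd_xa_i\,h)
      +\tfrac12\dd_xG[h](R_i,R_i)\Bigr]\dif y.
\]
Suppose that $f\in W^{1,q}$, $\Div R\in L^{q/2}$, and
$h\in H^1\cap L^\infty$. By bounded approximation, $G(y,f)h$ is an allowed
test function for $\Div R$. This gives
\begin{equation}
 \Res'(f)h=-\int_DG(\Div R+\Gamma,h)\dif y,
 \label{eq:variation}
\end{equation}
where the vector $\Gamma=\Gamma^\lambda(y,f,R)$ is defined by
\[
 G(\Gamma,h)=\sum_i\Bigl[
 \bigl(\partial_{y_i}G+\dd_xG[R_i+a_i]\bigr)(R_i,h)
 +G(R_i,\dd_xa_i\,h)-\tfrac12\dd_xG[h](R_i,R_i)\Bigr].
\]
It is the sum of a linear and a quadratic expression in $R$, with smooth
coefficients.

For $F\in W^{1,q}(D;\HH)$ with values in $\GG$ near $\id$, use the same
formulas label by label. Then $R_i=\partial_iF-a_i(y,F)$ lies in
$T_F\GG$, because $a_i$ is divergence-free. We look for $F$ and an
auxiliary field $c\in\lie$, independent of $y$, with
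\begin{equation}
 \Div R\in L^{q/2}(D;\HH),\qquad P(\Div R+\Gamma-c)=0.
 \label{eq:EL}
\end{equation}
Here $P=P^\lambda_{y,F_y}$. Define
\[
 S=\sum_i\bigl(\partial_{y_i}P+\dd_FP[\partial_iF]\bigr)R_i-P\Gamma.
\]
Whenever $\Div R\in L^{q/2}$, applying \eqref{eq:product} to $R=PR$ gives
\begin{equation}
 \Div R-S-Pc=P(\Div R+\Gamma-c).
 \label{eq:semilinear}
\end{equation}

\textit{Step 2: solution of the system.}
Let $P_*=P^0_{y_*,\id}:\HH\to\lie$. The map $F\mapsto P_*(F-\id)$ is a
chart of $\GG$ near $\id$. Its inverse $\psi$ satisfies
$\psi(X)=\id+X+O(\|X\|^2)$, and $\dd\psi(X)$ is the inverse of
$P_*:T_{\psi(X)}\GG\to\lie$. For small $X\in\YY$, put $F=\psi(X)$ and
\[
 b=P_*(S+Pc),\qquad
 \mathcal F(\lambda,X,c)=\bigl(X-\NN(P_*a(y,F),b),\ \bar b\bigr)
 \in\YY\times\lie.
\]
By Lemma~\ref{lem:projection}, $b$ is a polynomial of degree at most two
in $(\nabla X,c)$, whose coefficients are smooth functions of
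$(\lambda,y,X(y))$. Since $\YY\subset C(\overline D;\lie)$, it depends
smoothly on $(\lambda,X,c)$ as an element of $L^{q/2}(D;\lie)$. Thus
$\mathcal F$ is smooth. Also $\mathcal F(0,0,0)=0$.

At the origin, the linearization of $R$ in $X$ is $\nabla X$. The term
$(\partial_{y_i}P^0_{y,\id})\partial_iX$ vanishes, since $P^0_{y,\id}$ is
the identity on $\lie$ for every $y$. Hence $b$ linearizes to
$c-B\cdot\nabla X$, and the differential of $\mathcal F$ in $(X,c)$ is
\[
 (X,c)\longmapsto\bigl(X+\NN(0,B\cdot\nabla X),\
       c-\overline{B\cdot\nabla X}\bigr).
\]
The first component equals $Y\in\YY$ exactly when $Z=X-Y$ solves
\eqref{eq:linear} with datum $-B\cdot\nabla Y$ and some constant.
Lemma~\ref{lem:linear} shows that the differential is bijective. The
implicit function theorem gives a smooth solution $(X^\lambda,c^\lambda)$
of $\mathcal F=0$, with
\begin{equation}
 \|X^\lambda\|_\YY+\|c^\lambda\|_\lie
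 \leq C\|\mathcal F(\lambda,0,0)\|\leq C|\lambda|.
 \label{eq:ift}
\end{equation}

Since $P_*R=\nabla X-P_*a$, the equation $\mathcal F=0$ says that
$\Div(P_*R)=P_*(S+Pc)$. From $R=\dd\psi(X)P_*R$ and \eqref{eq:product} we
get $\Div R\in L^{q/2}$. The left side of \eqref{eq:semilinear} is
annihilated by $P_*$, and the right side lies in $T_F\GG$, where $P_*$ is
injective. Both sides vanish, which proves \eqref{eq:EL}. Moreover,
\begin{equation}
 \sup_y\|F_y-\id\|_{C^2}+\|R\|_{L^q(D;\HH)}
 +\|\Div R\|_{L^{q/2}(D;\HH)}+\|\Gamma\|_{L^{q/2}(D;\HH)}\leq C|\lambda|.
 \label{eq:small}
\end{equation}

\textit{Step 3: the pressure, and vanishing of $c$.}
By \eqref{eq:EL} and Lemma~\ref{lem:projection}, there are functions
$p_y$ with
\[
 \Pi(F)(\Div R+\Gamma-c)=-(\nabla^{g_y}p_y)\circ F,\qquad
 \int p_y\dif\mu=0,\qquad \|p\|_{L^{q/2}(D;C^2)}\leq C|\lambda|.
\]
Extend $p_y$ to $\R^N$ by the retraction and cutoff, and set
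\[
 J(f)=\Res(f)-\int_Dp_y(f(y))\dif y,\qquad f_z=F(\cdot,z).
\]
Evaluation at $z$ is bounded on $\HH$, so \eqref{eq:variation} applies
to every $f_z$. It gives
\begin{equation}
 J'(f_z)h=-\int_DG(\Lambda_z,h)\dif y,\qquad
 \Pi(f_z)(\Lambda_z-c(z))=0,\qquad\|\Lambda_z\|_{q/2}\leq C|\lambda|,
 \label{eq:leaf}
\end{equation}
where $\Lambda_z=\Div R+\Gamma+G^{-1}\nabla_xp_y$ along $f_z$.

The map $z\mapsto f_z$ is $C^1$ into $W^{1,q}(D;\R^N)$, and $J$ is $C^1$
on that space. Thus $j(z)=J(f_z)$ is a $C^1$ function on $M$.
Differentiate it along the divergence-free field $c$. The variation
$\dd F_y\,c(z)$ is tangent to $M$ at $f_z(y)$, so \eqref{eq:leaf} yields
\[
 0=\int_M\dd j(c)\dif\mu
  =-\int_M\int_DG(y,f_z)\bigl(c(z),\dd F_y\,c(z)\bigr)\dif y\dif\mu(z).
\]
By \eqref{eq:small}, $|\dd F_y\,c-c|\leq C|\lambda||c|$. For small
$\lambda$, the last integrand is therefore at least a positive multiple
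of $|c(z)|^2$. Hence $c=0$. Now $\Lambda_z$ is normal to $M$, so
$\dd j=0$. As $M$ is connected, $j$ is constant. Averaging over $z$ and
using $\int p_y\dif\mu=0$ identifies the constant:
\begin{equation}
 J(f_z)=e(\lambda):=\E_{Q^\lambda}\Res\qquad\text{for every }z\in M.
 \label{eq:level}
\end{equation}

\textit{Step 4: a Poincar\'e inequality relative to the surfaces $f_z$.}
Let $f\in H^1(D;M)$ be arbitrary. Choose $z$ minimizing $\|f-f_z\|_2$,
and put $h=f-f_z$. We claim that
\begin{equation}
 \|h\|_{H^1}\leq C\|\nabla h\|_2.
 \label{eq:poincare}
\end{equation}
The usual Poincar\'e inequality, averaged over the base point, gives
$y_1\in D$ with $f(y_1)\in M$ and $\|h-h(y_1)\|_2\leq C\|\nabla h\|_2$.
Put $z'=F_{y_1}^{-1}(f(y_1))$ and $\delta=f_{z'}-f_z$, so that
$\delta(y_1)=h(y_1)$. Intrinsic and Euclidean distances on $M$ are
comparable. Hence \eqref{eq:small} gives
$|\delta(y)-(z'-z)|\leq C|\lambda||z'-z|$ for every $y$. For small
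$\lambda$ it follows that $|z'-z|\leq2|h(y_1)|$ and
$|\delta(y)-h(y_1)|\leq C|\lambda||h(y_1)|$. By the choice of $z$,
\[
 \|h\|_2\leq\|h-\delta\|_2
 \leq C\|\nabla h\|_2+C|\lambda||h(y_1)|
 \leq C\|\nabla h\|_2+C|\lambda|\|h\|_2.
\]
Absorbing the last term proves \eqref{eq:poincare}.

\textit{Step 5: each $f_z$ minimizes $J$.}
Keep $f,z,h$ as in Step~4, and let $R$ be the residual of $f_z$. The
residual of $f$ is $R+\eta$, where
\[
 \eta_i=\partial_ih-\bigl(a_i(y,f)-a_i(y,f_z)\bigr).
\]
The first two $x$-derivatives of $a_i$ are $O(|\lambda|)$. Taylor's
formula in $\R^N$ shows that the integrand of $J(f)-J(f_z)-J'(f_z)h$ is
\[
 \sum_i\Bigl[\tfrac12G(y,f)(\eta_i,\eta_i)
    +\bigl(G(y,f)-G(y,f_z)\bigr)(R_i,\eta_i)\Bigr]
 +O\Bigl(\bigl(|R|^2+|\lambda||R|+\|p_y\|_{C^2}\bigr)|h|^2\Bigr).
\]
The second term in brackets is $O(|h||R||\eta|)$, and
$|\eta-\nabla h|\leq C|\lambda||h|$. For the first variation, note that
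$|(I-\Pi(x))(x'-x)|\leq C|x'-x|^2$ for all $x,x'\in M$. Since $\Lambda_z$
is normal, $|G(\Lambda_z,h)|\leq C|\Lambda_z||h|^2$. Young's inequality
now gives a fixed $\gamma_0>0$ with
\[
 J(f)-J(f_z)\geq\gamma_0\|\nabla h\|_2^2-C\int_D\Xi\,|h|^2\dif y,\qquad
 \Xi=|R|^2+|\lambda|^2+\|p_y\|_{C^2}+|\Lambda_z|.
\]
We have $\|\Xi\|_{q/2}\leq C|\lambda|$. Since $q>k$, the space $H^1(D)$
embeds in $L^{2q/(q-2)}(D)$. The last integral is thus at most
$C|\lambda|\|h\|_{H^1}^2$. By \eqref{eq:level} and \eqref{eq:poincare},
there is $\gamma_1>0$ such that, for small $\lambda$,
\begin{equation}
 J(f)\geq e(\lambda)+\gamma_1\|f-f_z\|_{H^1}^2.
 \label{eq:certificate}
\end{equation}
No smallness or continuity of $f$ has been used.

\textit{Step 6: uniqueness and stability.}
Let $Q$ have marginals $\mu$ and finite energy. The minimizer $z=z(f)$ in
Step~4 can be chosen Borel measurable, since $M$ is compact. The pressure
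term has zero $Q$-mean, so \eqref{eq:certificate} gives
\[
 \E_Q\Res-e(\lambda)\geq\gamma_1\E_Q\|h\|_{H^1}^2.
\]
Choose $y_2\in D$ such that $f(y_2)$ has law $\mu$ and
$\E_Q|h(y_2)|^2\leq|D|^{-1}\E_Q\|h\|_2^2$. The label
$z''=F_{y_2}^{-1}(f(y_2))$ has law $\mu$, and $|z''-z|\leq C|h(y_2)|$.
The pair $(f,f_{z''})$ is therefore a coupling of $Q$ and $Q^\lambda$.
As $z\mapsto f_z$ is Lipschitz into $H^1$, its cost is at most
$C\E_Q\|h\|_{H^1}^2$. This proves assertion~2. In particular, $Q^\lambda$
is the only minimizer.

\textit{Step 7: smoothness.}
Apply Steps~1--6 to the data $(\Theta_t^*g_y^\lambda,\Theta_t^*a^\lambda)$,
with parameter $(\lambda,t)$. The map $f\mapsto\Theta_t\circ f$ carries
this problem to the one with $t=0$, preserving energy and marginals. By
uniqueness it carries the support $\{f_z^{\lambda,t}:z\in M\}$ of one
minimizer to that of the other. Evaluating at $y_*$ identifies the labels:
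\[
 f^\lambda_{\Theta_t(z)}=\Theta_t\circ f_z^{\lambda,t}.
\]
For fixed $z$, the right side is smooth in $t$ with values in $W^{1,q}$.
The map $t\mapsto\Theta_t(z)$ is a submersion at $0$. Hence
$z\mapsto f_z^\lambda$ is smooth into $W^{1,q}\subset C(\overline D)$. In
particular, each $F_y$ is a smooth diffeomorphism.

Inside $D$, the equation $\Div(P_*R)=P_*S$ expresses $\Delta X$ as a
polynomial of degree at most two in $\nabla X$, with coefficients smooth
in $(y,X)$. The interior Calder\'on--Zygmund estimates hold for
Hilbert-valued functions, as in Lemma~\ref{lem:neumann}. If
$\nabla X\in L^{q_0}_{\mathrm{loc}}$ with $q_0\geq q$, they give
$X\in W^{2,q_0/2}_{\mathrm{loc}}$. Sobolev embedding then either lowers
$1/q_0$ by at least $1/k-1/q$ or gives every finite exponent. After
finitely many steps, $X\in W^{2,q_0}_{\mathrm{loc}}$ for all finite $q_0$.
Differentiating the equation repeatedly gives $X\in C^\infty(D;\lie)$.
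Thus all pure $y$-derivatives and all pure $z$-derivatives of $F$ are
locally bounded. After multiplication by a product cutoff, the Fourier
transform of $F$ in a chart decays faster than any power. Hence $F$ is
jointly smooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near-flat}]
For each $\lambda$ use the radial coordinates of
Lemma~\ref{lem:reduction}. Moser's construction \cite{Moser} gives
diffeomorphisms of $M_{y_*}$, smooth in $\lambda$, that carry
$\mu^0_{y_*}$ to $\mu^\lambda_{y_*}$. Composing with them makes $\mu$
independent of $\lambda$. Flatness and \eqref{eq:radial} give $w^0=0$ over
$\overline U$. Proposition~\ref{prop:model}, with $a^\lambda=w^\lambda$,
and \eqref{eq:residual} give uniqueness and regularity. The gap equals
$e(\lambda)$, which is smooth because $F^\lambda$ is. Finally, with
$h=f-f_z$,
\[
 \bigl|\nabla[\Phi(\cdot,f)-\Phi(\cdot,f_z)]\bigr|
 \leq C|\nabla h|+C(1+|\nabla f_z|)|h|.
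\]
By the embedding used in Step~5, the $L^2$ norm of the right side is at
most $C\|h\|_{H^1}$. This transfers the stability estimate to sections
and proves \eqref{eq:stability}.
\end{proof}

\subsection{The small-domain expansions}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\textit{Rescaling.}
Use radial coordinates on a ball about $y_0$. For small $r$ of either
sign and $\xi$ near $\overline D$, put
\[
 g^r_\xi=g_{y_0+r\xi},\qquad a_i^r(\xi)=r\,w_i(y_0+r\xi).
\]
These data are smooth and $a^0=0$. Proposition~\ref{prop:model} applies
with parameter $r$ and base point $0$. Changing variables in
\eqref{eq:residual} gives assertion~1 and
\begin{equation}
 \Dcoh(U_r)=r^{k-2}e(r)\qquad(r>0).
 \label{eq:scaling}
\end{equation}
For $y_0$ near a given $\hat y\in K$, identify $M_{y_0}$ with
$M_{\hat y}$ by radial transport and take $(y_0-\hat y,r)$ as the
parameter. A finite cover of $K$ then gives a common $r_0$.

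By \eqref{eq:radial}, $a^r=O(r^2)$. Comparison with the law of constant
maps gives $0\leq e(r)\leq Cr^4$. Since $e$ is smooth, so is $e(r)/r^4$.
If $D=-D$, the substitution $\xi\mapsto-\xi$ gives $e(-r)=e(r)$. This
proves assertion~2.

\textit{Expansion.}
Assume \eqref{eq:jet} and put $l=m+2$. By \eqref{eq:radial},
\[
 a^r=r^lA^0+r^{l+1}A^1+O(r^{l+2})
\]
in every $C^j$ norm, with $A^0$ as in \eqref{eq:rigidity}. The bracket in
\eqref{eq:structure} vanishes to order $2m+2>m+1$ at $y_0$. Hence
$\partial_iA^0_j-\partial_jA^0_i=\omega_{ij}$, and
$\partial_iA^1_j-\partial_jA^1_i$ is the Taylor term of degree $m+1$
of $\Omega_{ij}$. In particular, $A^0$ is not a gradient unless
$\omega=0$, which proves the positivity claim.

At $X=0$ we have $R=-a^r$, so $\mathcal F(r,0,0)=O(r^l)$. By
\eqref{eq:ift} and smoothness, $X^r=r^lX_0+r^{l+1}X_1+O(r^{l+2})$
in $\YY$. As $2l\geq l+2$, it follows that
\[
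 R=r^lR^0+r^{l+1}(\nabla X_1-A^1)+O(r^{l+2})\ \text{ in }L^q(D;\HH^k),
 \qquad R^0=\nabla X_0-A^0.
\]
The derivatives $\partial_{\xi_i}G$ and $\partial_{\xi_i}P$ are $O(r)$,
so $S=O(r^{l+1})$ in $L^{q/2}$. Since $\Div R=S$, we get $\Div R^0=0$.
Thus $R^0$ is orthogonal to all gradients in $L^2(D;\mathcal L^k)$, and
$X_0$ is a minimizer in \eqref{eq:rigidity}.

Write $\langle u,u'\rangle_y=\sum_i\int g_y(u_i,u_i')\dif\mu_{y_0}$.
Replacing $F$ by $\id$ in the coefficient $G$ changes $e(r)$ by
$O(r^{3l})$, and $3l\geq2l+2$. The term $\nabla X_1$ drops out by
orthogonality. Therefore
\begin{equation}
 e(r)=\frac{r^{2l}}2\mathcal T_D(\omega)
 +r^{2l+1}\int_D\Bigl[-\langle R^0,A^1\rangle_{y_0}
 +\frac12(\xi\cdot\partial_y)\langle R^0,R^0\rangle_y\big|_{y=y_0}
 \Bigr]\dif\xi+O(r^{2l+2}).
 \label{eq:two-terms}
\end{equation}
Together with \eqref{eq:scaling}, this proves \eqref{eq:leading}.
\end{proof}

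\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We evaluate both terms of \eqref{eq:two-terms} with $m=0$. Here
$A^0=\frac12(-\xi_2,\xi_1)\Omega_0$. Since $\tau\in H^1_0(D)$, the field
$(\partial_2\tau,-\partial_1\tau)$ is orthogonal to gradients. By
\eqref{eq:torsion},
\[
 X_0=\chi\,\Omega_0,\qquad
 R^0=-(\partial_2\tau,-\partial_1\tau)\,\Omega_0,\qquad
 \mathcal T_D(\omega)=\kappa(y_0)^2\int_D|\nabla\tau|^2
   =\kappa(y_0)^2\int_D\tau.
\]
Next, $\partial_1A^1_2-\partial_2A^1_1=(\xi\cdot\partial_y)\Omega(y_0)$.
Integration by parts gives
\[
 -\int_D\langle R^0,A^1\rangle_{y_0}
 =\int_D\tau\,\langle\Omega_0,(\xi\cdot\partial_y)\Omega(y_0)\rangle_{y_0}.
\]
Testing $-\Delta\tau=1$ with $\xi_j\tau$ gives
$\int_D\xi_j|\nabla\tau|^2=\int_D\xi_j\tau$. The other part of the
coefficient of $r^5$ is thus
$\frac12\int_D\tau\,(\xi\cdot\partial_y)
\langle\Omega_0,\Omega_0\rangle_y|_{y=y_0}$.
Since $\kappa(y)^2=\langle\Omega(y),\Omega(y)\rangle_y$, the two parts
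combine to give
\[
 e(r)=\frac{r^4}2\int_D\tau(\xi)
   \bigl[\kappa^2(y_0)+r\,\xi\cdot\nabla(\kappa^2)(y_0)\bigr]\dif\xi+O(r^6)
 =\frac12\int_{U_r}\tau_r\kappa^2\dif y+O(r^6).
\]

In the rescaled radial coordinates, the section \eqref{eq:twist} is
$f(\xi)=\Fl_{\Omega_0}^{r^2\chi(\xi)}(z)$. It belongs to $H^1$ and has
marginal $\mu_{y_0}$, since $\Omega_0$ preserves that measure. Its
residual is the value at $f(\xi)$ of the field
\[
 r^2\nabla\chi\,\Omega_0-a^r=r^2R^0-r^3A^1+O(r^4).
\]
By \eqref{eq:residual}, the excess of $\widehat Q_r$ is one half of the
integral over $D$ of the squared
$\langle\cdot,\cdot\rangle_{y_0+r\xi}$-norm of this field. Expanding the
square reproduces \eqref{eq:two-terms} up to $O(r^6)$.
\end{proof}

\subsection{Explicit shapes and the sphere calculation}

\begin{proof}[Proof of Corollary~\ref{cor:shapes}]
For $i<j$, let $Z^{ij}$ be the part of $\frac12(\xi_ie_j-\xi_je_i)$
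orthogonal to gradients in $L^2(D;\R^k)$. The minimal residual in
\eqref{eq:rigidity} is $-\sum_{i<j}Z^{ij}\omega_{ij}$. For the cube and
the ellipsoid, respectively,
\[
 Z^{ij}=(e_i\,\partial_j-e_j\,\partial_i)\tau(\xi_i,\xi_j),\qquad
 Z^{ij}=\frac{l_j^2\xi_ie_j-l_i^2\xi_je_i}{l_i^2+l_j^2},
\]
where $\tau$ is the torsion function of $(-1,1)^2$. Indeed, these fields
have the required curl, have zero divergence, and are tangent to the
boundary. Coordinate reflections show that different pairs give
orthogonal fields. Hence
$\mathcal T_D(\omega)=\sum_{i<j}\kappa_{ij}^2\|Z^{ij}\|_2^2$.
For the ellipsoid, use $\int_D\xi_i^2=|D|l_i^2/(k+2)$. For the cube,
integrate
\[
 \tau(\xi)=\frac{1-\xi_1^2}2-\frac{16}{\pi^3}\sum_{n=1,3,5,\dots}
 \frac{(-1)^{(n-1)/2}\cos(n\pi\xi_1/2)\cosh(n\pi\xi_2/2)}
      {n^3\cosh(n\pi/2)}
\]
to obtain $\int\tau=2c_\square$ and $\|Z^{ij}\|_2^2=2^{k-1}c_\square$.
Both shapes are symmetric, so assertion~2 of Theorem~\ref{thm:small}
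removes the term of order $r^{k+3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
We first find all maps of least residual energy, and then the laws that
can be built from them. Each $\mu_y$ is the uniform measure on the round
sphere. The normal fields $n_j=e_j+\ii A_jx$ preserve $\mubar$, so
$v_j=n_j$. In product coordinates, since $|f|=1$,
\begin{equation}
 \Res(f)=\frac12\int_UV+\frac12\sum_{n=1}^3\mathfrak q(f^n),\qquad
 \mathfrak q(h)=\int_U\bigl(|\nabla h-\ii Ah|^2-V|h|^2\bigr)\dif y,
 \label{eq:sphere-energy}
\end{equation}
where $f^1,f^2,f^3$ are the complex components of $f$.

\textit{Step 1: the kernel of $\mathfrak q$.}
Differentiation gives $\alpha'(1)=0$ and
$\rho(\rho\alpha')'=\alpha(1-8\alpha^2)=(1-2\beta)\sin\alpha\cos\alpha$.
It follows that $\phi_0=\cos\alpha$ and $\phi_1=\sin\alpha$ are positive
solutions on $(0,1]$ of
\[
 -\frac1\rho(\rho\phi_l')'+\frac{(l-\beta)^2}{\rho^2}\phi_l=V\phi_l,
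 \qquad\phi_l'(1)=0\qquad(l=0,1).
\]
Thus $\mathfrak q$ vanishes on the span of the smooth functions $\phi_0$
and $\phi_1e^{\ii\theta}$. Let $h=\sum_{j\in\mathbb Z}h_j(\rho)e^{\ii j\theta}$
be smooth on $\overline U$ and zero near the origin. Put $l=0$ for
$j\leq0$ and $l=1$ for $j\geq1$. Integration by parts gives
\[
 \mathfrak q(h)=2\pi\sum_j\int_0^1\Bigl[
  \phi_l^2\bigl|(h_j/\phi_l)'\bigr|^2
  +\frac{(j-l)(j+l-2\beta)}{\rho^2}|h_j|^2\Bigr]\rho\dif\rho.
\]
Since $0\leq\alpha\leq\frac12$, \eqref{eq:profile} gives
$|1-2\beta|\leq1/\sin1<2$. Therefore $(j-l)(j+l-2\beta)>0$ for
$j\notin\{0,1\}$. Functions vanishing near the origin are dense in
$H^1(U)$. By lower semicontinuity of the nonnegative right side, the
formula holds with ``$\geq$'' for every $h\in H^1(U)$. Hence
$\mathfrak q\geq0$, with equality exactly on the span above.

By \eqref{eq:sphere-energy}, $\Res(f)\geq\frac12\int_UV$, with equality
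exactly for the sphere-valued maps of the form
\[
 f_{\zeta,\eta}=\cos\alpha\,\zeta+e^{\ii\theta}\sin\alpha\,\eta,
 \qquad\zeta,\eta\in\mathbb C^3.
\]
Varying $\theta$ and $\rho$ shows that $|f_{\zeta,\eta}|\equiv1$ if and
only if $(\zeta,\eta)$ is a Hermitian orthonormal pair.

\textit{Step 2: a continuum of optimal laws.}
Let $\nu$ be the $U(3)$-invariant probability on orthonormal pairs. For
$|t|\leq1$, put
\[
 \nu_t=\bigl(1+t\operatorname{Re}(\zeta_1\eta_2-\zeta_2\eta_1)\bigr)\nu.
\]
The density is nonnegative, and its perturbation is odd in $\eta$. Thus
$\nu_t$ is a probability under which $\zeta$ is uniform. Right
multiplication of the $3\times2$ matrix $(\zeta,\eta)$ by $SU(2)$
preserves both $\nu$ and the minor $\zeta_1\eta_2-\zeta_2\eta_1$. The
vector $f_{\zeta,\eta}(y)$ is the first column of such a product, so it is
uniform for every $y$. The laws of $f_{\zeta,\eta}$ under the $\nu_t$ are
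therefore admissible and optimal. They are distinct, because
$(\zeta,\eta)\mapsto f_{\zeta,\eta}$ is injective. This also gives the
value of the gap, and shows that every optimal law is concentrated on the
maps $f_{\zeta,\eta}$.

\textit{Step 3: no continuous generator.}
Suppose that $F$ as in the statement generates an optimal law. Then
$F(\cdot,z)=f_{\zeta(z),\eta(z)}$ for almost every $z$. The map
$(\zeta,\eta)\mapsto f_{\zeta,\eta}$ embeds a compact set in $C(U)$, with
locally uniform convergence. Hence the identity holds for every $z$, and
$\zeta,\eta$ are continuous. Evaluate $\alpha$ and $\theta$ at $y_*$, and
put
\[
 Y(z)=-e^{-\ii\theta}\sin\alpha\,\zeta(z)+\cos\alpha\,\eta(z).
\]
This unit vector is Hermitian orthogonal to $F(y_*,z)=z$. Thus $\ii z$
and $Y(z)$ are continuous, pointwise independent tangent fields on $S^5$.
This is impossible, since the maximal number of such fields on $S^5$ is
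one \cite{Adams}.
\end{proof}

\section{Conclusions}
Near a flat family, and hence on all small domains of a given admissible
shape, the infinite-marginal Dirichlet problem has a unique solution,
generated by smooth diffeomorphisms. Its smooth dependence on the data
turns the quartic bounds of \cite{WZZ} into an asymptotic expansion, for
any number of parameters. In the plane, the torsion function gives both
the first two terms and a coupling that attains them.

The sphere example shows that this description cannot hold for all data.
It excludes continuous generators but leaves measurable ones undecided.
We have also not determined the regularity at the boundary beyond
$W^{1,q}$, or whether uniqueness needs Assumption~\ref{ass:domain} on
nonconvex Lipschitz domains with $k\geq4$.

\end{document}
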